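# A SHORT STABILITY PROOF FOR SIMULTANEOUS BLIND SOURCE EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we give a short proof of the local stability theorem of Cruces, Cichocki and Castedo for their cumulant based extraction algorithm. As in the original proof, the cumulants are exact, the desired sources have non-zero kurtosis, and their whitened mixing vectors are orthogonal to those of the other sources. We show that one iteration splits into a contracting residual and the scalar map $r\mapsto(1-\mu)r+\mu r^{-3}$. It follows, without any matrix linearization, that the extraction solutions are exponentially stable if and only if the step-size satisfies $0<\mu<1/2$. The same splitting shows that for $\mu=1/2$ local convergence persists, although it is not exponential. Finally, when all the kurtoses are non-zero, the orthogonality condition is shown to be necessary.

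## 1. INTRODUCTION

Blind Source Extraction (BSE) seeks a few of the independent signals present in a linear mixture. Deflation methods [1] and the kurtosis FastICA algorithm [2] obtain them one at a time. Cruces, Cichocki and Castedo [3] introduced an iteration that obtains a whole group at once. Their main result [3, Theorem 2] is that, for sources with non-zero fourth order cumulants, the iteration is locally stable exactly when its positive step-size is below $1/2$.

The proof in [3] linearizes a matrix recursion, which requires expanding a pseudo-inverse and realigning the phases of the estimate at every step. We know of no other proof of this theorem. Related algorithms are studied in [4, 5], whose full texts we have not been able to compare. For FastICA, the analogous sign ambiguity is handled in [6] by means of principal fibre bundles.

In this paper we avoid both operations. We compare the estimate with an arbitrarily rescaled solution, where the iteration can be evaluated exactly. A Lipschitz bound then controls the rest, and the only function that has to be differentiated is a function of one real variable.

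Let us fix the signal model. The $M$ observations are

$$\mathbf x=\mathbf A_*\mathbf s+\mathbf g, \tag{1}$$

where $\mathbf A_*$ has full column rank and $\mathbf g$ is zero mean Gaussian noise independent of $\mathbf s$. The $N$ sources, real or complex, are independent, with zero mean, non-zero variance and finite fourth moments. If $\mathbf R_{xx}$ has rank $P$, a $P\times M$ matrix $\mathbf W$ gives whitened data $\mathbf z=\mathbf W\mathbf x$ with $\mathbf R_{zz}=\mathbf I_P$. Since $\mathbf W$ is injective on the range of $\mathbf R_{xx}$, which contains that of $\mathbf A_*$, the matrix

$$\mathbf V_*=\mathbf W\mathbf A_*=[\mathbf v_1,\dots,\mathbf v_N]=[\mathbf V_{*L}\,|\,\mathbf V_{*R}]$$

has full column rank. The block $\mathbf V_{*L}$ holds the columns of the $E\le N$ desired sources.

The algorithm of [3] updates a $P\times E$ estimate $\mathbf V$ of $\mathbf V_{*L}$ according to

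$$\mathbf y=\mathbf V^{+}\mathbf z,\qquad \mathbf V'=(1-\mu)\mathbf V+\mu\,\mathbf C^{1,3}_{z,y}\mathbf S_y . \tag{2}$$

Here $\mu$ is real, $\mathbf V^+$ is the pseudo-inverse, $[\mathbf C^{1,3}_{a,b}]_{ij}=\mathrm{Cum}(a_i,b_j^*,b_j,b_j^*)$, and $\mathbf S_y$ is the diagonal matrix of the signs of $[\mathbf C^{1,3}_{y,y}]_{ii}$. All cumulants are exact.

Our notation is as follows. A prime marks the next iterate and a superscript $(n)$ the $n$-th one. The norm $\|\cdot\|$ is the Frobenius norm, and $\mathbf D=\mathrm{diag}(d_1,\dots,d_E)$. We write $\kappa_k=[\mathbf C^{1,3}_{s,s}]_{kk}$ and scale the sources so that every non-zero $\kappa_k$ is $\pm1$. An *extraction solution* is a matrix $\mathbf Q=\mathbf V_{*L}\mathbf D$ with all $|d_i|=1$.

Section 2 recalls the cumulant identities and makes the hypotheses precise. Subsections 3.1 and 3.2 contain the proof of the theorem. Subsections 3.3 and 3.4, which that proof does not use, treat the critical step-size and the need for orthogonality. Section 4 gives an example and Section 5 concludes.

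## 2. CUMULANTS AND STABILITY

Let $\mathbf G=\mathbf V^+\mathbf V_*$ be the transfer matrix from the sources to the outputs, and put $\varphi(t)=|t|^2t^*$. Fourth order cumulants are multilinear, additive over independent vectors, and zero for Gaussian vectors. Hence

$$\text{column } i \text{ of } \mathbf C^{1,3}_{z,y}=\sum_{k=1}^N\kappa_k\,\varphi(G_{ik})\,\mathbf v_k,\qquad [\mathbf C^{1,3}_{y,y}]_{ii}=\sum_{k=1}^N\kappa_k|G_{ik}|^4 . \tag{3}$$

These identities are standard. The fact that they cube the cross-talk is also the reason for the fast convergence found in [2].

We will assume that

$$\kappa_1,\dots,\kappa_E\neq0\qquad\text{and}\qquad \mathbf V_{*L}^H\mathbf V_{*R}=\mathbf 0 . \tag{4}$$

The theorem in [3] does not list the second condition, but its proof invokes the stronger property that the columns of $\mathbf V_*$ are orthogonal (after equation (23) there). The condition is vacuous for $E=N$. It also holds without noise, because then $\mathbf V_*$ is square and $\mathbf V_*^H\mathbf V_*=\mathbf R_{ss}^{-1}$ is diagonal. With noise it can fail, and Subsection 3.4 shows that the conclusion of the theorem then fails too.

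In the complex case the solutions form a continuum, so a perturbed solution may converge to one with slightly different phases. We therefore call $\mathbf Q$ *asymptotically stable* if, given any neighbourhood of $\mathbf Q$, every sequence (2) starting close enough to $\mathbf Q$ stays in that neighbourhood and converges to an extraction solution $\mathbf V^{(\infty)}$. We call it *exponentially stable* if, in addition, there are constants $c$ and $q\in(0,1)$ such that, for all $\mathbf V^{(0)}$ near $\mathbf Q$,

$$\|\mathbf V^{(n)}-\mathbf V^{(\infty)}\|\le c\,q^n\,\|\mathbf V^{(0)}-\mathbf Q\|\qquad(n\ge0). \tag{5}$$

The linear test used in [3] corresponds to the second notion. We determine the exact range of $\mu$ for both.

## 3. CONVERGENCE OF THE EXTRACTION ALGORITHM

### 3.1. Splitting of One Iteration

The following lemma describes the algorithm in terms of the scalar map

$$f(d)=\left(1-\mu+\mu|d|^{-4}\right)d . \tag{6}$$

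**Lemma 1** *Assume (4). Let $\mathbf V=\mathbf V_{*L}\mathbf D+\boldsymbol\Delta$, where $1/2\le|d_i|\le2$ and $\delta=\|\boldsymbol\Delta\|$ is sufficiently small. Then $\mathbf V'=\mathbf V_{*L}\mathbf D'+\boldsymbol\Delta'$ with*

$$d_i'=f(d_i)+O(\delta),\qquad \boldsymbol\Delta'=(1-\mu)\boldsymbol\Delta+O(\delta^3), \tag{7}$$

*uniformly in $\mathbf D$ and for $\mu$ in a bounded set.*

**Proof:** If $\boldsymbol\Delta=\mathbf 0$, condition (4) gives $\mathbf G=[\mathbf D^{-1}|\,\mathbf 0]$. The map $\mathbf V\mapsto\mathbf V^+=(\mathbf V^H\mathbf V)^{-1}\mathbf V^H$ is smooth on the matrices of full column rank, so it is Lipschitz near the compact set of the matrices $\mathbf V_{*L}\mathbf D$. Thus

$$\mathbf G=[\mathbf D^{-1}|\,\mathbf 0]+O(\delta).$$

By (3), $[\mathbf S_y]_{ii}=\kappa_i$ for small $\delta$. Since $\kappa_i^2=1$, column $i$ of $\mathbf C^{1,3}_{z,y}\mathbf S_y$ equals $\varphi(G_{ii})\mathbf v_i+O(\delta^3)$. Define

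$$d_i'=(1-\mu)d_i+\mu\,\varphi(G_{ii}).$$

What remains of $\mathbf V'$ in (2) is $(1-\mu)\boldsymbol\Delta+O(\delta^3)$. As $\varphi(G_{ii})=|d_i|^{-4}d_i+O(\delta)$, we obtain (7). □

The splitting of $\mathbf V$ is not unique, and it need not be. We choose one at the start and let the lemma carry it forward.

### 3.2. The Step-Size Condition

**Theorem 1** *Assume (4). An extraction solution $\mathbf Q$ is exponentially stable if and only if*

$$0<\mu<\tfrac12 . \tag{8}$$

*In that case (5) holds for every $q\in(\rho,1)$, where $\rho=\max\{|1-\mu|,|1-4\mu|\}$. For $\mu\le0$ and for $\mu>1/2$, the solution is not asymptotically stable.*

**Proof:** For real $r$ near $1$,

$$f(r)-1=(1-4\mu)(r-1)+O\big((r-1)^2\big). \tag{9}$$

*Sufficiency.* Under (8) we have $\rho<1$ and $|f(d)|=f(|d|)$. Fix $\rho<p<q<1$ and let $h=\max_i\big||d_i|-1\big|$. By (7) and (9) there is $C>0$ such that, for small $h$ and $\delta$,

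$$h'\le p\,h+C\delta,\qquad \delta'\le p\,\delta .$$

With $K=C/(q-p)$, the error $e=h+K\delta$ therefore satisfies

$$e'\le p\,h+qK\delta\le q\,e \tag{10}$$

whenever it is small. Start from the splitting $\mathbf V^{(0)}=\mathbf Q+\boldsymbol\Delta^{(0)}$, for which $e^{(0)}=K\|\mathbf V^{(0)}-\mathbf Q\|$. If this is small, induction gives $e^{(n)}\le q^ne^{(0)}$. Moreover, $f(d_i)-d_i=O(h)$, so $\mathbf D'-\mathbf D=O(e)$. Hence $\mathbf D^{(n)}$ converges, with error $O(q^ne^{(0)})$, to a matrix whose diagonal entries have unit modulus. Since $\boldsymbol\Delta^{(n)}=O(q^ne^{(0)})$ as well, (5) holds and the iterates stay within $O(e^{(0)})$ of $\mathbf Q$.

*Necessity.* Start from $\mathbf V^{(0)}=r_0\mathbf Q$, with $r_0\ne1$ real and close to $1$. Now $\delta=0$, so (7) is exact: $\mathbf V^{(n)}=r_n\mathbf Q$ with $r_{n+1}=f(r_n)$. Let $0\le\lambda<|1-4\mu|$. By (9), as long as the sequence remains in a small fixed interval around $1$,

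$$|r_n-1|\ge\lambda^n|r_0-1| . \tag{11}$$

If $\mu<0$ or $\mu>1/2$, we can take $\lambda>1$, and the sequence leaves the interval. If $\mu=0$, it is constant and does not tend to $1$. If $\mu=1/2$, exponential stability would keep it in the interval and give $|r_n-1|\le cq^n|r_0-1|$, which contradicts (11) for $q<\lambda<1$. □

The multipliers $1-\mu$ and $1-4\mu$ are those found in [3], and the weighted error in (10) is a standard device for triangular systems (see [7] for their stability theory). The simplification comes from Lemma 1. It replaces the phase correction, the two deviation matrices, the first order expansions of the pseudo-inverse and of the Hadamard cube, and the comparison of moduli in equations (21)–(30) of [3]. It also controls the whole $P\times E$ error, whereas the $E\times E$ deviation of [3] does not see the components orthogonal to the range of $\mathbf V_{*L}$.

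Note that (10) concerns a single step, and that its constants can be chosen uniformly on any compact subinterval of $(0,1/2)$. Sufficiency thus holds for step-sizes that vary within such a subinterval. Near the solutions this includes the adaptive rule (32) of [3], with $0<\eta<1$.

### 3.3. The Critical Step-Size

At $\mu=1/2$ the multiplier in (9) is $-1$ and a linear test is inconclusive. We decide this case with a change of variable that removes the quadratic term, as is usual for a flip bifurcation [8].

**Theorem 2** *Assume (4). For $\mu=1/2$ every extraction solution is asymptotically stable. Consequently, asymptotic stability holds if and only if $0<\mu\le1/2$.*

**Proof:** Put $w_i=|d_i|^{-2}-1$. For small $w_i$ and $\delta$, equation (7) gives

$$w_i'=\frac{4(1+w_i)}{\big(1+(1+w_i)^2\big)^2}-1+O(\delta)=-w_i+w_i^3+O(w_i^4)+O(\delta).$$

Therefore, while these quantities are small,

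$$|w_i'|\le|w_i|-\tfrac12|w_i|^3+C\delta,\qquad \delta'\le\tfrac23\,\delta .$$

Start again from $\mathbf V^{(0)}=\mathbf Q+\boldsymbol\Delta^{(0)}$, so that $w_i^{(0)}=0$. Summation yields

$$|w_i^{(n)}|+\tfrac12\sum_{m<n}|w_i^{(m)}|^3\le3C\delta^{(0)} . \tag{12}$$

For small $\delta^{(0)}$ this bound keeps the sequence where the estimates apply, so by induction it holds for all $n$. The series in (12) then converges, which forces $|d_i^{(n)}|\to1$.

Since $f(d)$ is a positive multiple of $d$, each step changes $d_i/|d_i|$ by $O(\delta)$. These changes are summable, with total $O(\delta^{(0)})$. Thus $\mathbf V^{(n)}$ stays within $O(\delta^{(0)})$ of $\mathbf Q$ and converges to an extraction solution. The last assertion now follows from Theorem 1. □

The strict inequality stated in [3] is therefore exact for exponential stability. If only asymptotic stability is required, the endpoint has to be added.

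### 3.4. Necessity of the Orthogonality Condition

It is known that whitening noisy data need not orthogonalize the mixture [9]. The following lemma shows that the second condition in (4) excludes no case in which the theorem of [3] is true.

**Lemma 2** *Let $\kappa_1,\dots,\kappa_N\ne0$ and $\mu\neq0$. If some sequence generated by (2) converges to an extraction solution, then $\mathbf V_{*L}^H\mathbf V_{*R}=\mathbf 0$.*

**Proof:** Let the limit be $\mathbf Q=\mathbf V_{*L}\mathbf D$. By (2), $\mathbf C^{1,3}_{z,y}\mathbf S_y$ also tends to $\mathbf Q$. As the $\mathbf v_k$ are linearly independent, (3) shows that $[\mathbf S_y]_{ii}\,\kappa_k\,\varphi(G_{ik})$ tends to $d_i$ for $k=i$ and to zero otherwise. The first limit gives $[\mathbf S_y]_{ii}=\pm1$ for large $n$, and the others then give $G_{ik}\to0$ for $k>E$. Hence $\mathbf Q^+\mathbf V_{*R}=\mathbf 0$, which is equivalent to the claim. □

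## 4. AN EXAMPLE

In this section we check that noise can indeed violate (4). Take two independent sources, each with the values $-2,0,2$ and the probabilities $1/8,3/4,1/8$. They have unit variance and $\kappa_1=\kappa_2=1$. With $E=1$, noise of covariance $\mathbf I_2$ and

$$\mathbf A_*=\begin{bmatrix}1&1\\0&1\end{bmatrix},$$

we find

$$\mathbf R_{xx}=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad \mathbf V_*^H\mathbf V_*=\mathbf A_*^H\mathbf R_{xx}^{-1}\mathbf A_*=\frac15\begin{bmatrix}2&1\\1&3\end{bmatrix}.$$

Since $\mathbf v_1^H\mathbf v_2=1/5$, Lemma 2 shows that no non-zero step-size and no initialization make (2) converge to an exact extraction solution for this mixture.

## 5. CONCLUSIONS

We have reduced the local analysis of the extraction algorithm of [3] to a Lipschitz estimate and a scalar map. With exact cumulants and under (4), the solutions are exponentially stable precisely for $0<\mu<1/2$, and asymptotically stable precisely for $0<\mu\le1/2$. This holds for any number of extracted sources, for real or complex signals, and for any signs of the kurtoses. When all the kurtoses are non-zero, the orthogonality condition, which the original proof also uses, cannot be removed.

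## 6. REFERENCES

[1] Delfosse, N. & Loubaton, P. (1995) Adaptive blind separation of independent sources: A deflation approach, *Signal Processing*, **45**:59–83.

[2] Hyvärinen, A. & Oja, E. (1997) A fast fixed-point algorithm for independent component analysis, *Neural Computation*, **9**:1483–1492.

[3] Cruces, S. & Cichocki, A. & Castedo, L. (2000) Blind source extraction in Gaussian noise, *Proceedings of the 2nd International Workshop on Independent Component Analysis and Blind Signal Separation*, Helsinki, Finland.

[4] Cruces, S. & Castedo, L. & Cichocki, A. (2002) Robust blind source separation algorithms using cumulants, *Neurocomputing*, **49**:87–118.

[5] Cruces-Alvarez, S. & Cichocki, A. & Amari, S. (2004) From blind signal extraction to blind instantaneous signal separation: criteria, algorithms, and stability, *IEEE Transactions on Neural Networks*, **15**(4):859–873.

[6] Shen, H. & Kleinsteuber, M. & Hüper, K. (2008) Local convergence analysis of FastICA and related algorithms, *IEEE Transactions on Neural Networks*, **19**(6):1022–1032.

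[7] Vidyasagar, M. (1980) Decomposition techniques for large-scale systems with nonadditive interactions: stability and stabilizability, *IEEE Transactions on Automatic Control*, **25**(4):773–779.

[8] Kuznetsov, Y. A. (1998) *Elements of Applied Bifurcation Theory*, 2nd edition, Springer, Chapter 4.

[9] Voss, J. & Belkin, M. & Rademacher, L. (2015) A pseudo-Euclidean iteration for optimal recovery in noisy ICA, arXiv:1502.04148.
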